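\documentclass[a4paper,12pt,abstract=true]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vari}{\mathbb{V}\mathrm{ar}}
\newcommand{\covi}{\mathbb{C}\mathrm{ov}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bi}{\boldsymbol{\iota}}
\DeclareMathOperator{\sign}{sgn}

\begin{document}

\title{Identifiability of plug-in age-period-cohort models with interactions: a sharp memory threshold}
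\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fully parametric mortality model a cohort effect cannot be told apart from a sufficiently rich age-period interaction. This changes in plug-in models, whose latent indices are random. We consider sums of uncorrelated age-period, age-cohort and period-cohort components. Each may contain any number of uncorrelated bilinear terms, and age-cohort covariances are assumed to vanish at long lags. Without the period-cohort component, as in models of the Lee-Carter type, the period and cohort covariances between different ages are identifiable under no further condition. With it there is a sharp threshold. Let its covariance at period lag $i\geq1$ and cohort lag $j\geq1$ be bounded by $M(ij)^{-s}$. On an unbounded table the covariances of each component, between cells that differ in both of its coordinates, are identifiable if and only if $s>1$. For a bounded age range and $s\geq1$ we find the worst-case identification error exactly. For Gaussian time-stationary models in which all components decay in this way with $s>1$, the minimax squared error from one table with $T$ periods and about $2\sqrt T$ ages is of order $T^{-(2s-2)/(2s-1)}$. Without the period-cohort component it is of order $T^{-2s/(2s+1)}$. The proofs link the three time scales to Euclid's algorithm.
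\end{abstract}

\noindent\textbf{Keywords:} Age-period-cohort model; Plug-in Lee-Carter model; Identifiability; Interaction; Long memory; Minimax rate.

\newpage

\section{Introduction}\label{sec intro}

The idea that mortality depends on the year of birth, and not only on age and calendar year, is at least as old as the study of \cite{KMM1934}. Today it is usually expressed by adding cohort terms to the model of \cite{LC1992}, as proposed by \cite{RH2006}. Many models in use have the form
\begin{equation}\label{eq LC}
\log(m_{x,t})=\alpha_x+\bb_x^{(0)\top}\bi_{t-x}+\bb_x^{(1)\top}\bk_t+\epsilon_{x,t},\quad x=0,\ldots,X,\ t=1,\ldots,T,
\end{equation}
where $m_{x,t}$ is the death rate at age $x$ in period $t$, the vector $\bk_t\in\R^K$ holds the period indices and $\bi_{t-x}\in\R^L$ holds the cohort indices; see \cite{VKM2018}.

The model is called fully parametric if the indices are treated as parameters. Identifiability from this point of view is studied in \cite{KNN2008}, \cite{NN2014}, \cite{HV2015} and \cite{HB2020}. One obstacle cannot be removed by any normalisation. A cohort effect is a particular interaction of age and period \citep{FM1985,LH2022}, and with $K=X+1$ the period terms in \eqref{eq LC} reproduce every table. Fully parametric evidence for a cohort effect is therefore conditional on a restriction of the age-period part. The same holds for age-cohort and for period-cohort interactions: each of the three saturates the table on its own.

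In a plug-in model the indices are stochastic processes from the outset \citep{DT2006,GK2007,FPS2019}. \cite{BRU2017} observed that such a model can be identifiable although its fully parametric counterpart is not. Their cohort result concerns $K=L=1$, two independent random walks, white noise errors of constant variance and $T>X+2$. They stress that applications need a wide class of admissible time series models, and they treat ARIMA(1,1,0) and ARIMA(0,1,1) indices in the model without cohort term.

This paper determines how far their observation reaches. Can a plug-in model distinguish cohort terms from period terms if neither their number nor their dynamics are known? Can it distinguish all three kinds of interaction at once? How accurately can this be done from the single table that a population provides? We study these questions for mutually uncorrelated components with the covariance symmetry described in section \ref{sec symmetry}, and we assume that age-cohort covariances vanish at long lags. The answers are as follows.
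\begin{enumerate}
\item In models of the Lee-Carter type, the period and cohort covariances between any two different ages are identifiable (theorem \ref{thm two}). For an ARIMA$(p,1,q)$ cohort index, $X+p+q+2$ periods suffice, whatever the value of $K$. Loadings and drifts follow under rank conditions (theorem \ref{thm arima}).
\item Our main result, theorem \ref{thm main}, admits all three interactions. Suppose that period-cohort covariances are bounded by a multiple of the power $-s$ of the product of the two lags. On an unbounded table, the covariances of each component between cells that differ in both of its coordinates are identifiable if and only if $s>1$. This is the usual boundary between short and long memory. For a bounded age range and $s\geq1$ the theorem gives the worst-case error exactly.
\item The three-component model is as large as it can usefully be. Every covariance function that decays like the power $-2s$ of the distance, $s>1$, has such a decomposition once enough white noise is added (theorem \ref{thm existence}).
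\item For Gaussian time-stationary models whose components all have polynomially decaying covariances, explicit signed sums of sample covariances attain the minimax rates, provided that enough ages are observed (theorem \ref{thm minimax}). The third interaction costs exactly one unit of the exponent $s$.
\end{enumerate}

The closest models that we know of are those of \cite{RL2024}, who build Gaussian mortality surfaces from sums and products of age, period and cohort kernels and examine by simulation whether this structure can be recovered. Our results apply to sums of products of two such kernels. Several of our tools are classical. The symmetry that we use is the full symmetry of space-time statistics \citep{G2002}, and its failure is a known sign of transport or delay \citep{GGG2007,Nolte2004}. The rank argument in theorem \ref{thm arima} is due to \cite{AR1956}. The tree in section \ref{sec three} is that of Euclid's algorithm, known from the Stern-Brocot construction \citep[Section 4.5]{GKP1994}, from \cite{Conway1997} and from \cite{CW2000}. Our matching bounds follow the duality between flows and cuts \citep[Chapter 3]{LP2016}. To our knowledge, the connection between this tree and the age-period-cohort problem is new.

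Section \ref{sec symmetry} isolates the property of bilinear terms on which everything rests. Section \ref{sec ident} contains the results on identifiability and section \ref{sec estimation} those on estimation. A discussion follows in section \ref{sec discussion}, and the proofs are collected in the appendix.

\section{Stochastic process view on bilinear terms}\label{sec symmetry}

A cell $z=(x,t)\in\Z^2$ has three coordinates: its age $x$, its period $t$ and its cohort $t-x$. For each type $\tau\in\{\AP,\AC,\PC\}$ the two coordinates named by $\tau$ map the cells bijectively onto $\Z^2$. We call them the $\tau$-coordinates and write them as $(u,v)$. A \emph{bilinear term} of type $\tau$ is a random field $\beta_u\eta_v$ with deterministic loadings $\beta_u$ and a square integrable index $\eta_v$. Thus $\beta_x\kappa_t$ has type $\AP$ and $\beta_x\iota_{t-x}$ has type $\AC$. A cohort effect $\beta_t\eta_{t-x}$ whose strength changes over calendar time has type $\PC$.

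By a kernel we mean a real function of two cells with $F(z,z')=F(z',z)$. It is \emph{$\tau$-symmetric} if, in $\tau$-coordinates,
\begin{equation}\label{eq symmetry}
F\big((u,v),(u',v')\big)=F\big((u,v'),(u',v)\big)\quad\text{for all }u,u',v,v'.
\end{equation}
Two observations explain the role of this property.
\begin{enumerate}
\item \emph{The usual specifications have it.} The covariance $\beta_u\beta_{u'}\covi(\eta_v,\eta_{v'})$ of a bilinear term satisfies \eqref{eq symmetry}. So does the covariance of any sum of uncorrelated terms of one type, even if the indices have jumps, breaks or changing volatility. More generally, $\bb_u^\top\boldsymbol{\eta}_v$ satisfies \eqref{eq symmetry} whenever all matrices $\covi(\boldsymbol{\eta}_v,\boldsymbol{\eta}_{v'})$ are symmetric. This includes multivariate random walks with correlated innovations. Errors that are uncorrelated across ages have an $\AP$-symmetric covariance, whatever their variances and serial correlations.
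\item \emph{Some such property is needed.} If period indices may lead and lag one another freely, the $X+1$ indices $\kappa_{k,t}=\iota_{t-k}$, $k=0,\ldots,X$, turn any cohort term into a sum of period terms.
\end{enumerate}
Once its age is fixed, a cell can be located by its period or by its cohort. Exchanging the periods of two cells of different ages is, however, not the same as exchanging their cohorts. This difference is invisible in a saturated fully parametric model, and it is the source of all results below.

\section{Identifiability of plug-in models with interactions}\label{sec ident}

\subsection{Preliminaries}

We consider random fields
\begin{equation}\label{eq model}
Y_z=\E(Y_z)+Y^{\AP}_z+Y^{\AC}_z+Y^{\PC}_z,\quad z\in\Z^2,
\end{equation}
where the three components are centred and mutually uncorrelated, and $Y^\tau$ has a $\tau$-symmetric covariance kernel $F_\tau$. We call $F=(F_{\AP},F_{\AC},F_{\PC})$ a \emph{model}. The covariance kernel of $Y$ is $\Gamma=F_{\AP}+F_{\AC}+F_{\PC}$. Our condition on the age-cohort component is
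\begin{equation}\label{eq decay}
\lim_{|h|\to\infty}\ \sup_{t}\big|F_{\AC}\big((x,t),(y,t+h)\big)\big|=0\quad\text{for all }x\neq y.
\end{equation}
The field $Y$ may consist of log death rates or of their differences in time. For \eqref{eq LC} we take $Y_{x,t}=\Delta\log(m_{x,t})=\log(m_{x,t})-\log(m_{x,t-1})$, count the errors as part of $Y^{\AP}$, and put the components equal to zero at ages outside $\{0,\ldots,X\}$. Then $F_{\PC}=0$, and \eqref{eq decay} holds for all ARIMA$(p,1,q)$ cohort indices.

The \emph{table} is $\cX\times\Z$, where $\cX=\{0,\ldots,X\}$ or $\cX=\Z$. Finitely many periods are treated in theorems \ref{thm arima} and \ref{thm minimax}. Two models $F$ and $\tilde F$ are \emph{equivalent} if $\Gamma=\tilde\Gamma$ on all pairs of cells of the table. For Gaussian fields with the same mean this says that the table has the same distribution under both. A quantity is \emph{identifiable} in a class of models if it takes the same value for any two equivalent members of the class.

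\subsection{Identifiability of models of the Lee-Carter type}

Write $\Gamma_{xy}(r,t)=\Gamma((x,r),(y,t))$. The first result needs no condition on the age-period component beyond its symmetry.

\begin{theorem}\label{thm two}
Let $F_{\PC}=0$ and let \eqref{eq decay} hold. For ages $x<y$ put $a=y-x$. Then, for all $r,t\in\Z$,
\[
F_{\AC}\big((x,r),(y,t)\big)=\sum_{k=0}^\infty\big\{\Gamma_{xy}(r-ka,t+ka)-\Gamma_{xy}(t+ka,r-ka)\big\}.
\]
Hence, in this class, $F_{\AC}(z,z')$ and $F_{\AP}(z,z')$ are identifiable for all cells $z,z'$ of the table that have different ages.
\end{theorem}

For the time series models used in practice a finite table is enough. Fix integers $p,q\geq0$ and consider \eqref{eq LC} under the following assumptions.
\begin{enumerate}
\item[(a)] The processes $\bk$, $\bi$ and $\epsilon$ are square integrable and mutually uncorrelated. The errors are centred and uncorrelated across ages. All matrices $\covi(\Delta\bk_r,\Delta\bk_t)$ are symmetric.
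\item[(b)] The process $\Delta\bi$ is weakly stationary with symmetric autocovariance matrices $G(h)$. There is a polynomial $\phi$ with coefficients $\phi_0=1,\phi_1,\ldots,\phi_p$ and no zeros in the closed unit disc such that $\sum_{k=0}^p\phi_kG(h-k)=0$ for all $h>q$.
\end{enumerate}
Assumption (b) holds for an ARIMA$(p,1,q)$ index and, with larger $p$ and $q$, for several uncorrelated ones. Let $B^{(0)}$ and $B^{(1)}$ be the matrices with rows $\bb_x^{(0)\top}$ and $\bb_x^{(1)\top}$. A matrix has the \emph{row deletion property} if, after any one row is removed, two disjoint sets of rows of full column rank remain. For a single column this means that at least three entries are non-zero.

\begin{theorem}\label{thm arima}
Let $T\geq X+p+q+2$. Suppose that two specifications of \eqref{eq LC}, possibly with different $K$ and $L$, satisfy (a) and (b) and give the table of log rates the same expected values and covariances.
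\begin{enumerate}
\item[(i)] The numbers $\bb_x^{(0)\top}G(h)\bb_y^{(0)}$, $x\neq y$, $h\in\Z$, are the same for both.
\item[(ii)] Suppose that in both specifications $B^{(0)}$ has the row deletion property and $G(0)$ is non-singular. Then $L=\tilde L$, and there is a non-singular matrix $A$ with $\tilde B^{(0)}=B^{(0)}A$ and $G(h)=A\tilde G(h)A^\top$ for all $h$.
\item[(iii)] Suppose in addition that in both specifications $B^{(1)}$ has the row deletion property, $\vari(\Delta\bk_2)$ is non-singular and $(B^{(0)},B^{(1)})$ has full column rank. Then the analogue of (ii) holds for $K$, $B^{(1)}$ and $\covi(\Delta\bk_r,\Delta\bk_t)$, $2\leq r,t\leq T$. Moreover, the two specifications have the same covariances of $\Delta\epsilon$ within the table and the same drifts $B^{(0)}\E(\Delta\bi_t)$ and $B^{(1)}\E(\Delta\bk_t)$, $2\leq t\leq T$.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) For $L=1$ the constraint $\sum_x\beta_x^{(0)}=1$ gives $A=1$. The cohort loadings and the autocovariances of the cohort increments are then identifiable even if $K>X$, that is, even if the period terms alone could fit any table.\\
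(ii) For $K=L=1$ and loadings that sum to one, the column rank condition is the condition $\bb^{(0)}\neq\bb^{(1)}$ of \cite{BRU2017}. They do not require three non-zero loadings. We use this requirement because we leave the variances and serial correlations of the errors unrestricted.\\
(iii) Condition \eqref{eq decay} cannot be omitted from theorem \ref{thm two}. If $\xi$ is a random variable, then $(-1)^{t-x}\xi$ is a bilinear term of type $\AC$ and also one of type $\AP$.
\end{remark}

\subsection{Identifiability of models with all three interactions}\label{sec three}

A count of equations suggests that a third component cannot be identifiable. Each symmetry roughly halves the number of free covariances, which leaves three unknowns for every two equations. The following description shows how these equations are arranged.

A \emph{rectangle} $R$ of type $\tau$ consists of four cells $\{u,u'\}\times\{v,v'\}$ in $\tau$-coordinates, with $u\neq u'$ and $v\neq v'$. It has sides $i=|u-u'|$ and $j=|v-v'|$ and area $|R|=ij$. Its two pairs of opposite corners are its diagonals. By \eqref{eq symmetry}, $F_\tau$ has the same value on both, and we denote this value by $F(R)$. The numbers $F(R)$ are thus all covariances of a component between cells that differ in both of its coordinates.

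In the coordinate that $\tau$ omits, the ends of one diagonal are $i+j$ apart and those of the other are $|i-j|$ apart. We call these the \emph{long} and the \emph{short} diagonal, and we write $\Gamma(R)$ for the value of $\Gamma$ on the long one. The three distances along the long diagonal are $i$, $j$ and $i+j$. It is therefore the short diagonal of two further rectangles $R_1$ and $R_2$, which have the other two types and the sides $i,i+j$ and $j,i+j$. We call them the \emph{children} of $R$. By construction,
\begin{equation}\label{eq basic}
\Gamma(R)=F(R)+F(R_1)+F(R_2)\qquad\text{and}\qquad\frac1{|R|}=\frac1{|R_1|}+\frac1{|R_2|}.
\end{equation}
Taking children repeatedly gives a binary tree $\cT(R)$ of \emph{descendants}, in which $R$ itself is generation $0$. We put $\sigma(R')=(-1)^g$ for a descendant $R'$ of generation $g$.

For two equivalent models, the first identity in \eqref{eq basic} passes any discrepancy at $R$ on to the children. The second shows that a discrepancy can be passed on indefinitely if it is proportional to the reciprocal area. This motivates the following class. For $s,M>0$ let $\cM_s(M)$ consist of all models that satisfy \eqref{eq decay} and
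\[
|F(R)|\leq M|R|^{-s}\quad\text{for every rectangle $R$ of type }\PC.
\]
No stationarity is assumed, the age-period component is unrestricted, and age-cohort covariances may decay arbitrarily slowly. Let $\cB(R)$ be the set of descendants of $R$ whose short diagonal lies in the table and whose long diagonal does not. Our main result is the following.

\begin{theorem}\label{thm main}
Let $R$ be a rectangle of any type.
\begin{enumerate}
\item[(i)] If $\cX=\Z$, then $F(R)$ is identifiable in $\cM_s(M)$ if and only if $s>1$.
\item[(ii)] Let $\cX=\{0,\ldots,X\}$ and $s\geq1$, and let the short diagonal of $R$ lie in the table. Then
\[
\max\big\{|F(R)-\tilde F(R)|:\ F,\tilde F\in\cM_s(M)\text{ equivalent}\big\}=2M\sum_{R'\in\cB(R)}|R'|^{-s}.
\]
For $s=1$ this equals $2M/|R|$, however large $X$ is. For $s>1$ it is at most $2Mw^{1-s}/|R|$ whenever $w\geq1$, where $w=\min\{x+y,2X-x-y\}$ and $x,y$ are the ages on the short diagonal.
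\end{enumerate}
The models that show non-identifiability in (i) and attain the maximum in (ii) can be chosen as countable sums of independent Gaussian bilinear terms.
\end{theorem}

\begin{remark}\label{rem main}
(i) The proof gives more. For $\cX=\Z$, identifiability holds with $M(ij)^{-s}$ replaced by any bound $\psi(i,j)$ that is summable, or that satisfies $ij\,\psi(i,j)\to0$ as $i+j\to\infty$. For a bounded age range, $F(R)$ is identifiable under \eqref{eq decay} if period-cohort covariances vanish on all rectangles with $i+j>w$.\\
(ii) The restriction to rectangles is unavoidable. A field that is uncorrelated across periods, such as the increment of a Lee-Carter term with a random walk index, is both $\AP$-symmetric and $\PC$-symmetric, and likewise for the other two coordinates. Its attribution is a matter of convention. Suppose we require $F_{\PC}(z,z')=0$ for distinct cells with a common period or cohort. Then the numbers $F(R)$ and $\Gamma$ determine, by subtraction, all three kernels on all pairs of cells with different ages.
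\end{remark}

The counterexamples behind theorem \ref{thm main} are not stationary. The next result shows that stationarity does not lower the threshold.

\begin{theorem}\label{thm stationary}
Let $\cX=\Z$, $0<s<1$ and $M>0$, and let $R$ be a rectangle. There are two equivalent models with $F(R)\neq\tilde F(R)$ whose kernels are invariant under all translations of $\Z^2$ and are bounded in modulus by $M|R'|^{-s}$ on every rectangle $R'$ of their type. Both belong to $\cM_s(M)$.
\end{theorem}

Above the threshold, uniqueness is complemented by existence. Let $d(z,z')$ be the largest of the three coordinate distances between $z$ and $z'$, and put $C_s=(\sum_{k\geq1}k^{-s})^2$.

\begin{theorem}\label{thm existence}
For $s>1$ and $M>0$ there is a $\lambda<\infty$ with the following property. Let $\Gamma$ be a kernel on $\Z^2$ with $\Gamma(z,z)\geq\lambda$ and $|\Gamma(z,z')|\leq Md(z,z')^{-2s}$ for $z\neq z'$. Then $\Gamma$ is the covariance kernel of a model in $\cM_s(C_sM)$ that is a countable sum of independent bilinear terms. In every model of this class with covariance kernel $\Gamma$, and for every rectangle $R$,
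\begin{equation}\label{eq inversion}
F(R)=\sum_{R'\in\cT(R)}\sigma(R')\Gamma(R'),
\end{equation}
and the series converges absolutely.
\end{theorem}

In particular, such a $\Gamma$ comes from a model with $F_{\PC}=0$ and \eqref{eq decay} exactly if the series \eqref{eq inversion} vanishes for all rectangles of type $\PC$. These equations are restrictions shared by all such models of the Lee-Carter type, whatever the number of their terms.

\begin{example}
Let $\Gamma$ in theorem \ref{thm existence} be translation invariant, and let $\gamma(a,b,c)$ be its value at age distance $a$, period distance $b$ and cohort distance $c$. The period-cohort covariance at lags $(1,1)$ is
\[
\gamma(2,1,1)-\gamma(2,1,3)-\gamma(2,3,1)+\gamma(4,1,3)+\gamma(2,5,3)+\gamma(4,3,1)+\gamma(2,3,5)-\cdots.
\]
\end{example}

\section{Estimation from a single table}\label{sec estimation}

Identifiability does not guarantee that a given procedure works. \cite{LP2016} showed that the two-step Lee-Carter estimator can be inconsistent. The formulas above suggest estimators that need neither estimates of the indices nor a choice of $K$ and $L$: truncate the series and insert sample covariances. With the right truncation these estimators have the best possible rate.

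For $s>1$ let $\cG_s(M)$ be the class of models whose three kernels are invariant under the time shift $(x,t)\mapsto(x,t+1)$ and satisfy, in $\tau$-coordinates,
\begin{equation}\label{eq envelope}
\big|F_\tau\big((u,v),(u',v')\big)\big|\leq M(1+|u-u'|)^{-s}(1+|v-v'|)^{-s}.
\end{equation}
Let $\cG^0_s(M)$ be the subclass with $F_{\PC}=0$. We observe $Y_{x,t}$ for $t=1,\ldots,T$ and $x$ in a finite interval $\cX_T\subset\Z$, where ages are now measured from an arbitrary reference age. We assume that $Y$ is Gaussian and that its unknown mean depends on age only. Infima below are over all estimators, and suprema include the mean. The sign $\asymp$ means that the ratio of the two sides stays between two positive constants for all large $T$.

\begin{theorem}\label{thm minimax}
Fix $s>1$ and $M>0$.
\begin{enumerate}
\item[(i)] Let $z,z'$ be fixed cells with different ages, both ages lying in $\cX_T$. Then
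\[
\inf_{\hat F}\sup_{\cG^0_s(M)}\E\big(\hat F-F_{\AC}(z,z')\big)^2\asymp T^{-2s/(2s+1)}.
\]
\item[(ii)] Let $R$ be a fixed rectangle of any type, and let $\cX_T$ contain all $x$ with $|x|\leq\sqrt T$. Then
\[
\inf_{\hat F}\sup_{\cG_s(M)}\E\big(\hat F-F(R)\big)^2\asymp T^{-(2s-2)/(2s-1)}.
\]
This rate is attained by inserting sample covariances in \eqref{eq inversion} and keeping the descendants whose sides $i\leq j$ satisfy $i^{s-1}j^{s+1}\leq T^{s/(2s-1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) The second rate is the first with $s$ replaced by $s-1$. Its exponent tends to zero at the threshold of theorem \ref{thm main}.\\
(ii) The estimator in part (i) uses only two ages, so its rate does not depend on any decay of the loadings over age. In part (ii) we do use the decay \eqref{eq envelope} in the age direction.
\end{remark}

\section{Discussion}\label{sec discussion}

Treating the latent indices as random does more than repair isolated failures of identifiability. For uncorrelated components with the symmetry \eqref{eq symmetry} and the decay \eqref{eq decay}, the covariance that cohort terms create between different ages cannot be explained away by adding period terms. On an unbounded table all three interactions can be separated, up to the convention in remark \ref{rem main}, when the period-cohort interaction has short memory. In a real table the error that remains is determined by the period-cohort covariances that reach beyond the age range.

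The results concern covariances. They do not split the linear trend in a saturated model, and for the drifts we needed the rank conditions of theorem \ref{thm arima}(iii). They also rely on the components being uncorrelated. Two narrower questions remain open. We do not know whether theorem \ref{thm stationary} extends to $s=1$, where our counterexample is non-stationary. Nor do we know the optimal rate in theorem \ref{thm minimax}(ii) if covariances do not decay over age.

\appendix

\section{Appendix}

We first treat models of the Lee-Carter type, which need only two of the three symmetries. We then establish three lemmas on rectangles and use them for the remaining theorems.

\subsection{Proofs of theorems \ref{thm two} and \ref{thm arima}}

\begin{proof}[Proof of theorem \ref{thm two}]
Put $C(r,t)=F_{\AC}((x,r),(y,t))$. Exchanging the cohorts of $(x,t)$ and $(y,r)$ gives the cells $(x,r-a)$ and $(y,t+a)$. Hence $C(t,r)=C(r-a,t+a)$. The kernel $F_{\AP}$ does not change when the two periods are exchanged, so
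\begin{equation}\label{eq telescope}
\Gamma_{xy}(r,t)-\Gamma_{xy}(t,r)=C(r,t)-C(r-a,t+a).
\end{equation}
The first $J$ terms of the series therefore sum to $C(r,t)-C(r-Ja,t+Ja)$, which tends to $C(r,t)$ by \eqref{eq decay}. Finally, $F_{\AP}=\Gamma-F_{\AC}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm arima}]
(i) Fix $x<y$ and put $a=y-x$ and $H=T-2$, so that $H\geq a+p+q$. Let $D(h)$ be the difference between the values of $\bb_x^{(0)\top}G(h)\bb_y^{(0)}$ in the two specifications. By (b), $D$ is even and $D(h)\to0$. Equation \eqref{eq telescope} for $r,t\in\{2,\ldots,T\}$ shows that the odd function
\[
V(h)=D(h-a)-D(h+a)
\]
vanishes for $|h|\leq H$. The polynomial $\Phi=\phi\tilde\phi$ has degree at most $2p$ and constant term one, and $\sum_k\Phi_kD(h-k)=0$ for $h>p+q$. Thus $\sum_k\Phi_kV(h-k)=0$ for $h>H$. Since $H-2p+1\geq-H$, induction gives $V(h)=0$ for all $h>H$, and hence for all $h$. So $D$ is periodic and tends to zero, which forces $D=0$.

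(ii) Write $B=B^{(0)}$ and $W=BG(0)B^\top$. By (i), $W$ and $\tilde W$ agree off the diagonal. For a given $x$ choose disjoint sets $I,J$ of $L$ ages each, not containing $x$, such that the submatrices $B_I$ and $B_J$ are non-singular. The block $W_{IJ}=\tilde W_{IJ}$ is non-singular, so $\tilde L\geq L$, and by symmetry $\tilde L=L$. The minor with rows $I\cup\{x\}$ and columns $J\cup\{x\}$ therefore vanishes for both matrices. It contains only one diagonal entry, and the cofactor of that entry is $\pm\det W_{IJ}\neq0$. Hence $W_{xx}=\tilde W_{xx}$.

It follows that $W=\tilde W$. So $B$ and $\tilde B$ have the same column space, and $\tilde B=BA$ with $A$ non-singular. By (i), $B_I\{G(h)-A\tilde G(h)A^\top\}B_J^\top=0$, which proves the claim.

(iii) By (ii) we may subtract the cohort part from the covariances of $Y$. Between different ages only the period part remains, and the argument of (ii) applies to it. Subtracting the period part as well leaves the covariances of $\Delta\epsilon$. Finally, the vector $(\E(Y_{x,t}))_x$ is the sum of the two drifts. They lie in the column spaces of $B^{(0)}$ and $B^{(1)}$, which are common to both specifications and intersect only in zero.
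\end{proof}

\subsection{The tree of rectangles}

The \emph{shape} of a pair of distinct cells is the triple of its distances in age, period and cohort. One entry is the sum of the other two. If all entries are positive, the pair is the long diagonal of exactly one rectangle, whose type omits the coordinate with the largest distance. The only other rectangles that have the pair as a diagonal are the two children of that rectangle. If one entry is zero, the pair is the short diagonal of exactly one square and is a diagonal of no other rectangle.

Consequently, a rectangle with sides $i<j$ is a child of exactly one rectangle, its \emph{parent}, which has sides $i$ and $j-i$. Passing to parents repeatedly is Euclid's algorithm. It runs through finitely many \emph{ancestors} of decreasing area and stops at a square. The two diagonals $\{z,z'\}$ of a rectangle have the same sum $z+z'$, so this sum is common to all its ancestors and descendants.

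By the shape of a rectangle we mean that of its long diagonal. It carries the same information as the type and the ordered sides. A \emph{subtree} is a set $S\subset\cT(R)$ that contains $R$ and the parents of all its other members. We write $\partial S$ for the set of children of members of $S$ that are not in $S$.

\begin{lemma}\label{lem tree}
Let $R$ have sides $i$ and $j$.
\begin{enumerate}
\item[(i)] Different members of $\cT(R)$ have different shapes.
\item[(ii)] For every model and every finite subtree $S$,
\[
F(R)=\sum_{R'\in S}\sigma(R')\Gamma(R')+\sum_{R'\in\partial S}\sigma(R')F(R'),\qquad\frac1{|R|}=\sum_{R'\in\partial S}\frac1{|R'|}.
\]
\item[(iii)] If no member of $\mathcal A\subset\cT(R)$ descends from another, then $\sum_{R'\in\mathcal A}|R'|^{-s}\leq|R|^{-s}$ for all $s\geq1$.
\item[(iv)] The number $N_Q(R)$ of descendants whose sides sum to at most $Q$ equals the number of coprime pairs $k,l\geq1$ with $ki+lj\leq Q$. In particular,
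\[
\tfrac13\lfloor Q/(i+j)\rfloor^2\leq N_Q(R)\leq Q^2/|R|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The shape of a child determines that of its parent: replace the largest entry by the absolute difference of the other two. Suppose that two different descendants have the same shape, and pass to their parents simultaneously. The two remain different, because siblings have different types. Eventually one of them is $R$ and the other is a proper descendant of the same shape. This is impossible, since the sum of the sides increases strictly from parent to child.

(ii) For $S=\{R\}$ this is \eqref{eq basic}. Both identities are preserved, again by \eqref{eq basic}, when one member of $\partial S$ is added to $S$.

(iii) We may assume that $\mathcal A$ is finite, non-empty and different from $\{R\}$. The ancestors in $\cT(R)$ of its members form a subtree $S$ with $\mathcal A\subset\partial S$. So (ii) gives the case $s=1$, and the general case follows from $\sum c_k^s\leq(\sum c_k)^s$ for $c_k\geq0$.

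(iv) Both counts vanish if $i+j>Q$ and otherwise satisfy $N(i,j)=1+N(i,i+j)+N(i+j,j)$. For the coprime pairs this follows by distinguishing $k=l$, $k>l$ and $k<l$; for example, $ki+lj=(k-l)i+l(i+j)$. Hence the counts agree. The upper bound holds because $k\leq Q/i$ and $l\leq Q/j$. For the lower bound, at most $m^2\sum_{d\geq2}d^{-2}\leq\frac23m^2$ pairs in $\{1,\ldots,m\}^2$ fail to be coprime.
\end{proof}

The next lemma constructs perturbations of a model. For $\tau$-symmetric kernels $D_\tau$ we use the notation $D(R')$ in the same way as $F(R')$.

\begin{lemma}\label{lem flow}
Let $R$ be a rectangle and let $f:\cT(R)\to\R$. There are $\tau$-symmetric kernels $D_\tau$ with the following properties.
\begin{enumerate}
\item[(i)] $D(R')=\sigma(R')f(R')$ on $\cT(R)$, and $|D(R')|=|f(R)|$ on the ancestors of $R$. On one further pair, the short diagonal of the square at which Euclid's algorithm stops, one of $D_{\AP}$ and $D_{\AC}$ has an additional entry of modulus $|f(R)|$. All other entries vanish. In particular, all pairs $\{z,z'\}$ with a non-zero entry have the same sum $z+z'$.
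\item[(ii)] The sum $D_{\AP}+D_{\AC}+D_{\PC}$ equals $\sigma(R')\{f(R')-f(R'_1)-f(R'_2)\}$ on the long diagonal of each $R'\in\cT(R)$ and vanishes on all other pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $D$ on $\cT(R)$ as stated, and give the $k$th ancestor of $R$ the value $(-1)^kf(R)$. Let $R^*$ be the final square, with $R^*=R$ if $R$ is a square. The ends of its short diagonal share a coordinate. A kernel supported on this pair is symmetric for both types that contain that coordinate, and one of these types is $\AP$ or $\AC$. Give the kernel of such a type the value $-D(R^*)$ on this pair.

On the long diagonal of any rectangle $R'$ the three kernels sum to $D(R')+D(R'_1)+D(R'_2)$. For $R'\in\cT(R)$ this is the stated expression. If $R'$ is an ancestor, one child has the opposite value and the other has the value zero. For all other $R'$ the three terms vanish. A pair with a common coordinate is a diagonal only of a square. The only square that has received a value is $R^*$, and that value has been cancelled.
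\end{proof}

\begin{lemma}\label{lem realise}
Let $D$ be $\tau$-symmetric with $D(z,z)=0$ and $\sum_{z'}|D(z,z')|\leq\lambda_z<\infty$ for all $z$. Then $D+\operatorname{diag}(\lambda_z)$ is the covariance kernel of a countable sum of independent Gaussian bilinear terms of type $\tau$.
\end{lemma}

\begin{proof}
Consider a rectangle $\{u,u'\}\times\{v,v'\}$ on which $D$ has the value $c$. For $e\in\{-1,1\}$ take the term with
\[
\beta_u=1,\quad\beta_{u'}=e,\quad\eta_v=\xi_e,\quad\eta_{v'}=e\sign(c)\xi_e
\]
and all other entries zero, where the $\xi_e$ are independent $N(0,|c|/2)$ variables. The sum of these two terms has covariance $c$ on both diagonals, covariance zero along the sides, and variance $|c|$ at each corner.

For a pair with a common $\tau$-coordinate and value $c$, put an $N(0,|c|)$ variable $\xi$ in one cell and $\sign(c)\xi$ in the other. This is also a bilinear term. Taken independently, all these terms produce the variance $\sum_{z'}|D(z,z')|$ in cell $z$, so their sum converges in $L^2$. Terms supported on single cells supply the remaining variance.
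\end{proof}

\subsection{Proofs of theorems \ref{thm main}, \ref{thm stationary} and \ref{thm existence}}

Below, $\mathrm{Id}$ denotes the covariance kernel of white noise with variance one.

\begin{proof}[Proof of theorem \ref{thm main}]
\emph{Upper bound in (ii).} A pair of cells whose ages sum to $x+y$ lies in the table exactly if its age distance is at most $w$. The two diagonals of a rectangle of type $\AP$ or $\AC$ have the same age distance. Those of a rectangle of type $\PC$ have the age distances $|i-j|$ and $i+j$. Age distances therefore never decrease along the tree. It follows that $\cB(R)$ consists of rectangles of type $\PC$ with $i+j>w$, none of which descends from another. We claim that any two equivalent models with \eqref{eq decay} satisfy
\begin{equation}\label{eq cut}
|F(R)-\tilde F(R)|\leq\sum_{R'\in\cB(R)}|F(R')-\tilde F(R')|,\qquad\text{and that}\qquad\sum_{R'\in\cB(R)}\frac1{|R'|}=\frac1{|R|}.
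\end{equation}

Let $U$ be the set of descendants whose long diagonal lies in the table. If $R\notin U$, then $\cB(R)=\{R\}$ and \eqref{eq cut} is trivial. Otherwise $U$ is a subtree and $\partial U=\cB(R)$. Members of $U$ of type $\PC$ have $i+j\leq w$, so by lemma \ref{lem tree}(i) there are finitely many. Let $g_0\geq1$ exceed all their generations. A member of $U$ of generation $g\geq g_0$ has type $\AP$ or $\AC$. Its child of the other of these two types is in $U$, and its child of type $\PC$ is not. The number $m$ of members of $U$ in generation $g$ is thus the same for all $g\geq g_0$.

For $g\geq g_0$ let $S_g$ consist of the members of $U$ of generation less than $g$, together with those of generation $g$ that have type $\AP$. This is a finite subtree. The set $\partial S_g$ consists of a part of $\cB(R)$, which increases to $\cB(R)$ as $g\to\infty$, and of $m$ members of $U$ of type $\AC$. The ages of these $m$ rectangles lie in the finite set $\cX$, and the period distance on their long diagonals is at least $g$. Their values of $F$ and $\tilde F$ therefore tend to zero by \eqref{eq decay}, and so do their reciprocal areas. Moreover, $\Gamma(R')=\tilde\Gamma(R')$ on $S_g$. Applying lemma \ref{lem tree}(ii) to both models and letting $g\to\infty$ proves \eqref{eq cut}.

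The first part of \eqref{eq cut} gives the upper bound for the maximum. The second gives its value for $s=1$. It also gives the bound for $s>1$, because $|R'|\geq i+j-1\geq w$ on $\cB(R)$.

\emph{Attainment in (ii).} For $R'\in\cT(R)$ put
\[
f(R')=M\sum_{R''\in\cB(R)\cap\cT(R')}|R''|^{-s}.
\]
Lemma \ref{lem tree}(iii) gives $f(R')\leq M|R'|^{-s}$, and $f(R')=f(R'_1)+f(R'_2)$ unless $R'\in\cB(R)$. Take the kernels $D_\tau$ of lemma \ref{lem flow}. Their sum vanishes on the table. Ancestors of $R$ have smaller area than $R$, so $|D(R')|\leq M|R'|^{-s}$ for all rectangles. In particular, $D_{\AC}$ satisfies \eqref{eq decay}.

A cell belongs to at most one pair with a given sum, so $\sum_{z'}|D_\tau(z,z')|\leq M$. By lemma \ref{lem realise}, the kernels $F_\tau=M\,\mathrm{Id}+D_\tau$ and $\tilde F_\tau=M\,\mathrm{Id}-D_\tau$ come from sums of independent Gaussian bilinear terms. They define equivalent members of $\cM_s(M)$ with $F(R)-\tilde F(R)=2f(R)$, which is the stated value.

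\emph{Proof of (i).} Let $s>1$. Models that are equivalent on $\Z^2$ are equivalent on every bounded interval of ages. By translation, (ii) holds for all such intervals, and $w\to\infty$ as they exhaust $\Z$. Hence $F(R)=\tilde F(R)$. For $s\leq1$ repeat the preceding construction with $f(R')=M/|R'|\leq M|R'|^{-s}$. By \eqref{eq basic} the three kernels $D_\tau$ now sum to zero on all of $\Z^2$, while $F(R)-\tilde F(R)=2M/|R|$.
\end{proof}

The statements of remark \ref{rem main}(i) also follow from \eqref{eq cut}. Under a bound $\psi$, its first sum is at most $2\sum_{i+j>w}\psi(i,j)$ by lemma \ref{lem tree}(i). By its second part, that sum is also at most $2|R|^{-1}\sup_{i+j>w}ij\,\psi(i,j)$.

\begin{proof}[Proof of theorem \ref{thm stationary}]
Apply lemma \ref{lem flow} with $f(R')=1/|R'|$ and add up all translates of the resulting kernels. Different translates have disjoint supports, since translation changes the sum $z+z'$. We obtain translation invariant kernels $D_\tau$ that sum to zero, with $D(R)=1/|R|$. Regard $D_\tau$ as a function of the lag $(i,j)\in\Z^2$ in $\tau$-coordinates. It is even in each argument. Put $\langle i\rangle=\max\{1,|i|\}$. By lemma \ref{lem tree}(i), applied to the final square, each shape has been used at most once, so $|D_\tau(i,j)|\leq(\langle i\rangle\langle j\rangle)^{-1}$.

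It remains to write $D_\tau$ as a difference of covariances with the required decay. For $k,l\geq0$ let $h_{kl}$ be the trigonometric polynomial in two variables whose Fourier coefficients are $D_\tau(i,j)$ for $2^k\leq\langle i\rangle<2^{k+1}$ and $2^l\leq\langle j\rangle<2^{l+1}$, and zero otherwise. It is real and even in each variable. It has at most $9\cdot2^{k+l}$ coefficients, each bounded by $2^{-k-l}$. Hence $\|h_{kl}\|_2^2\leq9\cdot2^{-k-l}$ for the normalised measure on the torus. Put $e_{kl}=2^{-(1-s)(k+l)}$ and
\[
h=\sum_{k,l}h_{kl},\qquad H=\sum_{k,l}\big(e_{kl}+h_{kl}^2/e_{kl}\big).
\]
Both series converge in $L^1$, because $0<s<1$, and $|h|\leq H$. The Fourier coefficients of $h_{kl}^2/e_{kl}$ are bounded by $9\cdot2^{-s(k+l)}$ and vanish unless $|i|<2^{k+2}$ and $|j|<2^{l+2}$. Summing geometric series shows that the Fourier coefficients $H_\tau(i,j)$ of $H$ are bounded by a multiple of $(\langle i\rangle\langle j\rangle)^{-s}$.

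The functions $H\pm h$ are non-negative and even in each variable. So $H_\tau\pm D_\tau$ are stationary $\tau$-symmetric covariance kernels. Multiplying all six kernels by one sufficiently small positive constant gives the two models.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm existence}]
Define $F(R)$ by \eqref{eq inversion}. On a long diagonal, $d$ equals the sum of the sides. By lemma \ref{lem tree}(iv) and $(ki+lj)^2\geq klij$,
\[
\sum_{R'\in\cT(R)}|\Gamma(R')|\leq M\sum_{k,l\geq1}(ki+lj)^{-2s}\leq C_sM|R|^{-s}.
\]
Splitting $\cT(R)$ into $\{R\}$, $\cT(R_1)$ and $\cT(R_2)$ gives $\Gamma(R)=F(R)+F(R_1)+F(R_2)$. So the three kernels sum to $\Gamma$ on every pair without a common coordinate.

A pair of distinct cells $z,z'$ with a common coordinate is the short diagonal of a square $R$ with side $d(z,z')$. Assign the remainder $\Gamma(z,z')-F(R)$ to $F_{\AC}$ if the common coordinate is the cohort, and to $F_{\AP}$ otherwise. The remaining kernel gets the value zero on this pair. The remainder is bounded by $(1+C_s)Md(z,z')^{-2s}$.

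A cell is a corner of four rectangles of each shape. Since $s>1$, the sums $\sum_{z'\neq z}|F_\tau(z,z')|$ are bounded by a constant that depends only on $s$ and $M$. Let $\lambda$ be three times this constant, put $F_\tau(z,z)=\Gamma(z,z)/3$ and apply lemma \ref{lem realise}. The bound on $F(R)$ shows that the model satisfies \eqref{eq decay} and lies in $\cM_s(C_sM)$. By theorem \ref{thm main}(i), every equivalent model in this class has the same values $F(R)$.
\end{proof}

If \eqref{eq inversion} vanishes for all rectangles of type $\PC$, the kernel $F_{\PC}$ just constructed is diagonal and can be absorbed in $F_{\AP}$. Together with the uniqueness statement, this proves the characterisation given after theorem \ref{thm existence}.

\subsection{Proof of theorem \ref{thm minimax}}

Throughout, $C$ and $c$ are positive constants that do not depend on $T$ or on the member of the class, and $T$ is large. We begin with two general bounds.

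For a pair of distinct cells with ages in $\cX_T$ and period distance at most $T/2$, define the sample covariance $\hat\Gamma$ as follows. Subtract from each age its average over time, and average the products of the centred observations over the $N\geq T/2$ time shifts of the pair that lie in the sample. Consider $m\leq T$ such pairs, none of which is a time shift of another. For any choice of signs,
\begin{equation}\label{eq variance}
\E\Big(\sum\pm(\hat\Gamma-\Gamma)\Big)^2\leq Cm/T.
\end{equation}
To see this, we may assume that the mean is zero. By \eqref{eq envelope}, the covariance matrix $\Sigma$ of the sample has bounded absolute row sums, and hence operator norm at most $C$. Without the centring, $\sum\pm\hat\Gamma$ is an unbiased quadratic form $Y^\top AY$ with $A$ symmetric. Each pair contributes $2N$ entries of modulus $1/(2N)$ to $A$, and these entries do not overlap. So the Frobenius norm satisfies $\|A\|_{\mathrm F}^2\leq m/T$, and the variance is $2\operatorname{tr}(A\Sigma A\Sigma)\leq Cm/T$. The centring adds $3m$ products of two Gaussian averages, each average having variance at most $C/T$. Their sum has second moment at most $Cm^2/T^2\leq Cm/T$, which proves \eqref{eq variance}.

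For the lower bounds we compare centred Gaussian samples with covariance matrices $\lambda\,\mathrm{Id}+D$ and $\lambda\,\mathrm{Id}$. If the eigenvalues $\mu_k$ of $D/\lambda$ lie in $[-1/2,1/2]$, the Kullback-Leibler divergence is
\begin{equation}\label{eq KL}
\tfrac12\sum_k\{\mu_k-\log(1+\mu_k)\}\leq\|D\|_{\mathrm F}^2/(2\lambda^2).
\end{equation}
We use Le Cam's two-point bound \citep[Sections 2.2--2.4]{Tsybakov2009}. It states that if two distributions have divergence at most $C$ and their target values differ by $\delta$, then every estimator has mean squared error at least $c\delta^2$ under one of them, where $c>0$ depends only on $C$.

\begin{proof}[Proof of theorem \ref{thm minimax}]
\emph{Upper bound in (i).} Let $z=(x,t)$ and $z'=(y,t+h)$ with $a=y-x>0$. Write $\gamma(k)$ and $\chi(k)$ for the values of $\Gamma$ and $F_{\AC}$ on the pair $(x,t),(y,t+k)$. The $\AC$-symmetry reads $\chi(k)=\chi(2a-k)$, so we may assume $h\geq a$. By \eqref{eq telescope},
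\[
\chi(h)=\sum_{k=0}^{J-1}\{\gamma(h+2ka)-\gamma(-h-2ka)\}+\chi(h+2Ja),
\]
and $|\chi(h+2Ja)|\leq MJ^{-s}$. Insert sample covariances in the sum. By \eqref{eq variance} the mean squared error is at most $C(J/T+J^{-2s})$. Take $J=\lceil T^{1/(2s+1)}\rceil$.

\emph{Lower bound in (i).} With the same $J$, put $\omega(k)=\max\{0,1-|k|/J\}$ and $\delta=M(1+a)^{-s}J^{-s}$. On the pairs $(x,t),(y,t+k)$, $t,k\in\Z$, let
\[
D_{\AC}=\delta\,\omega(k-a),\qquad D_{\AP}=-\delta\,\omega(k),
\]
and let both kernels vanish on all other pairs. They have the required symmetries and satisfy \eqref{eq envelope}. Their absolute row sums are at most $2J\delta$, which tends to zero. Hence the models with kernels $M\,\mathrm{Id}$ and $M\,\mathrm{Id}+D_\tau$, $\tau\in\{\AP,\AC\}$, belong to $\cG^0_s(M)$. Their targets differ by at least $\delta/2$. The sum $D_{\AP}+D_{\AC}$ is bounded by $a\delta/J$ and is non-zero for at most $2J+a$ lags. So \eqref{eq KL} is at most $CT\delta^2/J\leq C$, and the risk is at least $c\delta^2$.

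\emph{Upper bound in (ii).} Put $n=T^{1/(2s-1)}$. Let $S$ be the set of descendants whose sides $i\leq j$ satisfy $i^{s-1}j^{s+1}\leq n^s$. This expression increases from parent to child, so $S$ is a subtree. Membership means
\[
j\leq J_i:=(n^si^{1-s})^{1/(s+1)},
\]
and it forces $i\leq\sqrt n$. By lemma \ref{lem tree}(i), each pair $i\leq j$ occurs for at most six descendants. Since
\[
\sum_{i\leq\sqrt n}J_i=n^{s/(s+1)}\sum_{i\leq\sqrt n}i^{-(s-1)/(s+1)}\leq Cn,
\]
the set $S$ has at most $Cn=o(T)$ members. Their long diagonals have different shapes, and all distances on them are at most $2J_1=2T^{s/\{(s+1)(2s-1)\}}$. This is $o(\sqrt T)$ because $s>1$. Thus \eqref{eq variance} applies to $\hat F=\sum_{R'\in S}\sigma(R')\hat\Gamma(R')$ and bounds its stochastic error by $Cn/T$.

By lemma \ref{lem tree}(ii), the truncation error is at most $M\sum_{R'\in\partial S}|R'|^{-s}$. Consider a member of $S$ with sides $i\leq j$. If its child with sides $i,i+j$ is not in $S$, then $J_i-i<j\leq J_i$. This leaves at most $i$ values of $j$ for each $i$, so these children contribute at most
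\[
6\sum_{i\leq\sqrt n}i\,(iJ_i)^{-s}=6n^{-s}\sum_{i\leq\sqrt n}J_i\leq Cn^{1-s}.
\]
If its child $R'$ with sides $j,i+j$ is not in $S$, then $n^s<j^{s-1}(i+j)^{s+1}\leq2|R'|^s$. There are at most $Cn$ such children, so they also contribute at most $Cn^{1-s}$. The mean squared error is therefore at most $C(n/T+n^{2-2s})$, and both terms equal $T^{-(2s-2)/(2s-1)}$.

\emph{Lower bound in (ii).} With the same $n$, put $Q=\sqrt n$, $\varepsilon=4^{-s}M$ and
\[
f(R')=\varepsilon n^{-s}N_Q(R'),\quad R'\in\cT(R).
\]
Lemma \ref{lem tree}(iv) gives $f(R)\geq cn^{1-s}$ and $f(R')\leq\varepsilon n^{1-s}/|R'|$. If $f(R')\neq0$, then $|R'|\leq n$, and hence $f(R')\leq\varepsilon|R'|^{-s}$.

Take the kernels of lemma \ref{lem flow} and add up all their time shifts, which have disjoint supports. The resulting kernels $D_\tau$ satisfy \eqref{eq envelope} on the shifted descendants, by the choice of $\varepsilon$. They also satisfy it on the finitely many remaining shapes, because $f(R)\to0$. Their absolute row sums are at most
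\[
Cn^{1-s}\sum_{i,j\leq Q}(ij)^{-1}\leq Cn^{1-s}(1+\log n)^2,
\]
which tends to zero. So the models with kernels $M\,\mathrm{Id}$ and $M\,\mathrm{Id}+D_\tau$ belong to $\cG_s(M)$, and their targets differ by $f(R)$.

The difference $f(R')-f(R'_1)-f(R'_2)$ equals $\varepsilon n^{-s}$ for the $N_Q(R)\leq n$ descendants whose sides sum to at most $Q$, and it is zero for all others. At most $T$ time shifts of each pair lie in the sample. By lemma \ref{lem flow}(ii), the restriction $D$ of $D_{\AP}+D_{\AC}+D_{\PC}$ to the sample therefore satisfies
\[
\|D\|_{\mathrm F}^2\leq2Tn\,\varepsilon^2n^{-2s}=2\varepsilon^2.
\]
By \eqref{eq KL} and the two-point bound, the risk is at least $cf(R)^2\geq c\,T^{-(2s-2)/(2s-1)}$.
\end{proof}

\end{document}
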